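# Self-calibrating Probability Forecasting without the Assumption of Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Vovk, Shafer and Nouretdinov showed that Venn probability machines are finitarily calibrated: if the examples are independent and identically distributed, no permutation-invariant way of gambling against the forecasts makes an expected profit. We show that this guarantee can be obtained with no distributional assumption. We construct randomized algorithms, "Sperner probability machines", for which it holds exactly, at every horizon, on every individual data sequence. With $K$ labels, each forecast consists of at most $2K$ probability measures. The expected average diameter of the first $N$ forecasts is $O(N^{-1/2})$ for $K=2$, which is optimal, and $O(N^{-1/K})$ up to a power of $\log N$ in general. Randomization is unavoidable. The new machines can match the average Brier loss of any Venn machine, and they can be made universally consistent.

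## 1 Introduction

A forecaster sees objects $x_1,x_2,\ldots$ one at a time and must assess the probabilities of each object's label $y_n$ before it is disclosed. In this informal section the labels are 0 and 1, and a forecast is the probability of 1.

Vovk, Shafer and Nouretdinov [1] let the forecaster announce a short list of probabilities. They test calibration by a gambler whose final capital does not depend on the order of the forecast/label pairs. Their main theorem says that no such gambler can expect to gain against a Venn probability machine (VPM), provided the examples are i.i.d. (the assumption of randomness).

VPMs depend on this assumption. On $N/2$ zeros followed by $N/2$ ones, the average forecast of the simplest VPM is about 0.15. Later work on Venn prediction assumes exchangeability [2–4] or a model of the distribution shift [5]. For arbitrary sequences there are algorithms that make a chosen measure of miscalibration small [6–10], or pass a test specified in advance [12, 13].

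We give a single algorithm that withstands all the gamblers of [1] on all sequences. The idea is simple. At each point $p$ of a grid in $[0,1]$, toss a coin with bias $p$ and leave it face up. The coin at 0 shows 0 and the coin at 1 shows 1, so two neighboring coins disagree. Announce their biases. When the label arrives, credit it to the coin that shows it, and toss that coin again. Whatever the data, every label is then the outcome of a real toss with one of the announced biases.

The obstacle is the coins still lying on the grid when the game stops. They have been selected by the data, so omitting them biases the record. Most of our construction serves to match these coins with labels too, at every horizon, while keeping the forecasts narrow.

Proofs are collected in the appendix.

## 2 Calibration on individual sequences

Let $\mathbf X$ be a measurable space and $\mathbf Y$ a set of $K\ge2$ labels. We write $\mathcal P(\mathbf Y)$ for the probability measures on $\mathbf Y$, $\delta_y$ for the point mass at $y$, and $\rho(p,q)=\frac12\|p-q\|_1$. The protocol is that of [1].

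FOR $n=1,2,\ldots$:

- the object $x_n\in\mathbf X$ is shown;
- Forecaster outputs a nonempty finite list $P_n$ of elements of $\mathcal P(\mathbf Y)$;
- the label $y_n\in\mathbf Y$ is shown.

A *machine* is a measurable, possibly randomized, strategy for Forecaster. Its imprecision is measured by the total diameter
$$D_N:=\sum_{n=1}^N\max_{p,q\in P_n}\rho(p,q).$$
An *on-line taxonomy* assigns to step $n$ a *category* $c_n$ in a countable set, as a measurable function of $x_1,y_1,\ldots,x_n$. The basic case is that of one category.

A *calibration $N$-martingale* is a nonnegative measurable function $M$ on sequences of at most $N$ triples $(c,p,y)$ with three properties. It equals 1 on the empty sequence. It satisfies
$$M(s)=\sum_y p(y)\,M(s,(c,p,y))$$
for all $c$, $p$ and all $s$ of length less than $N$. On sequences of length $N$ it is invariant under permutations. As in [1], its value against the lists is
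$$M^*:=\min_{p_1\in P_1,\ldots,p_N\in P_N}M\bigl((c_1,p_1,y_1),\ldots,(c_N,p_N,y_N)\bigr).$$

Finitary calibration [1] requires that, for every distribution $Q$ of a single example, $M^*$ be dominated by a $Q^N$-martingale starting from 1. This is equivalent to $\mathbb E_{Q^N}M^*\le1$: take the conditional expectations of $M^*$ and add a constant.

We call a machine *everywhere calibrated* if
$$\mathbb E\,M^*\le1\tag{1}$$
for every $N$, every calibration $N$-martingale, and **every fixed sequence** $x_1,y_1,\ldots,x_N,y_N$. The expectation is over the machine's own coins. Integrating (1) gives finitary calibration with $Q^N$ replaced by an arbitrary law of the data. In particular, $M^*\ge1/\alpha$ always has probability at most $\alpha$.

**Remark** The martingales in [1] formally see $x_n$, but Theorem 1 of [1] must be read with martingales that ignore it. Indeed, let $y_n=x_n$ be fair bits and let $M=\prod_{n\le2}(1+\mathbf 1\{y_n=x_n\}-p_n(x_n))$. The VPM with one group has $\mathbb EM^*=5/4$. Our martingales may see the category. For countable $\mathbf X$ we can take $c_n=x_n$, and then (1) covers the definition as printed.

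## 3 Sperner probability machines

The *Sperner probability machine* (SPM) associated with an on-line taxonomy treats the categories separately. It cuts the steps of each category into consecutive *blocks* $b=1,2,\ldots$ of length $m^K$, where $m=2^b$. Each block starts afresh with independent coins. We first describe the grid of coins, and then its use in a block.

### Boards

Partition $\mathbf Y$ into classes $a_1,\ldots,a_{d+1}$, $d\ge1$, all singletons except possibly $a_1$. Choose finite sets $T_1,\ldots,T_d\subset[0,1]$ containing 0 and 1. The points $t\in T_1\times\cdots\times T_d$ are the *sites* of a *board*. They divide $[0,1]^d$ into rectangular *cells*. Site $t$ carries a distribution on the classes:
$$v_t(a_i):=t_i\prod_{j<i}(1-t_j)\quad(i\le d),\qquad v_t(a_{d+1}):=\prod_{j\le d}(1-t_j).$$
For $y\in a_1$, let $v_t^y\in\mathcal P(\mathbf Y)$ be obtained by placing the mass of $a_1$ on $y$.

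Some of the sites with $t_1>0$ are designated *hosts*. If $a_1$ is not a singleton, all of them must be. Thus at a non-host, $v_t$ is itself a measure on $\mathbf Y$.

To *draw a ticket* from $q$ is to generate $\xi\sim q$ and record $(q,\xi)$. When a board is set up, each non-host draws a ticket from $v_t$ and holds it, and each host is *vacant*. A site holding a ticket *shows* the class of the ticket's label. A vacant host shows $a_1$.

**Lemma 1** *If each site $t$ shows a class of positive $v_t$-probability, then the corners of some cell show all the classes.*

A *board step* is carried out as follows.

1. By a fixed rule, choose such a cell and one corner for each class. For each label $y$, the corner showing the class of $y$ offers a measure: the one on its ticket, or $v_t^y$ if it is a vacant host. Output the $K$ offers.
2. When $y_n$ is disclosed, the corner $t$ chosen for its class is *served*. If $t$ holds a ticket, step $n$ takes the ticket. Otherwise step $n$ becomes the *guest* of $t$.
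3. Site $t$ draws a new ticket. A non-host draws from $v_t$, and a host draws from $v_t^y$, where $y$ is its guest's label. If a host draws that label, the guest takes the ticket and leaves the host vacant. In all other cases $t$ holds the ticket.

Between steps, a host is either vacant or has both a guest and a ticket whose label is outside $a_1$. The hypothesis of Lemma 1 is always satisfied.

Each host also has an *exit*: a finite run of draws from $v_t$, made in advance and stopped at the first $a_1$ or earlier. The exit is *open* if it ends with $a_1$. A vacant host whose exit is not open adds $\delta_y$ to each offer $v_t^y$. Exits have no other effect on the board.

In the proof, exits supply tickets to the remaining guests. Leftover tickets go to steps set aside in advance, in the way we now describe.

### A block with two labels

Identify a measure with the probability of 1. The block has three phases.

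**Phase A** lasts until some label has occurred $m-1$ times. Output
$$\{0,\ 1,\ (j_0+1)/m,\ (j_1+1)/m\},$$
where $j_y$ counts the earlier occurrences of $y$. We assume that the label ending the phase is 0; otherwise exchange the names of the labels. Each of $1/m,\ldots,(m-1)/m$ has now been listed at its own step with label 0.

**Phase B** has stages $s=0,1,\ldots$. Put $u:=2^{-s}m$ and $n_s:=32(s+1)m$, and let $k$ count the 1s seen so far in this phase. The phase ends as soon as $k+1\ge u$; this is checked before each stage and each step.

A stage begins by generating two exits at each level $i/m$ with $u/2\le i<u$. It takes these $u$ exits in a fixed order and draws from each one's level until a 1 appears, but makes at most $n_s$ draws in all. Let $r_j$ be the level of the $j$th draw, or 0 if there was no such draw.

The stage lasts until it has seen $n_s$ labels 0. Having seen $j$ of them, it outputs
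$$\{0,\ r_{j+1},\ (k+1)/m,\ e\}.$$
If $s\ge1$, the second exit at level $(u+k+1)/m$ was generated in the previous stage. It is allotted to the current step if the label turns out to be 1. We take $e:=(u+k+1)/m$ if $s\ge1$ and this exit is open, and $e:=1$ otherwise. No exit is allotted twice, since $k$ increases after each 1 and $u<u+k+1<2u$.

**Phase C** consists of board steps, with $a_1=\{1\}$, $a_2=\{0\}$ and $T_1=\{0,1/m,\ldots,1\}$. The hosts are the sites $i/m$ with $k<i<m$, for the final value of $k$. Each uses the first exit at its level. Since $k+1\ge u$, that exit comes from a completed stage.

### A block with $K\ge3$ labels

Put
$$W:=m^{K-1},\qquad h:=Kbm,\qquad \Lambda:=K^2(3b)^{2K}.$$
Before each step, give label $y$ a *weight* $w_y$. It is 0 if $y$ has occurred fewer than $W$ times in the block. Otherwise it is the largest of $1,2,4,\ldots,m/2$ such that $y$ has occurred at least $w_yW$ times. An *epoch* is a maximal run of steps with the same weight vector $w$.

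For every $w\in\{0,1,2,4,\ldots,m/2\}^{\mathbf Y}$, $w\ne0$, define a board $B_w$.

- Each label of positive weight is a class with that weight, and $a_{d+1}$ is a label of largest weight.
- The labels of weight 0, if any, form the class $a_1$, which gets weight 1. In that case all sites with $t_1>0$ are hosts, and each has an independent exit cut off after $h$ draws. Otherwise there are no hosts.
- If $u_i$ is the weight of $a_i$, then $T_i$ consists of 0, 1, and the numbers $m^{-1}(1+1/u_i)^j<1$, $j=0,1,\ldots$.

The board makes *requests* for steps with a given label whose lists contain a given measure. For each label of positive weight, each site, and each measure from which that site can draw, it makes $h+1$ requests if the board has hosts, and one otherwise. List the requests of all boards for label $y$ in nondecreasing order of $w_y$. Let $r_y(j)$ be the measure in the $j$th request, or $\delta_y$ beyond the end of the list.

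Each step is independently declared *spare* with probability $\min(1,2\Lambda/m)$. A spare step outputs $\delta_y$ and $r_y(j_y+1)$ for all $y$, where $j_y$ counts the earlier spare steps with label $y$. It thereby meets the next request for its own label.

An epoch is *ready* if $w\ne0$ and all requests of $B_w$ were met before it began. In a ready epoch we set up $B_w$, and the non-spare steps are board steps. In other epochs the non-spare steps output all the $\delta_y$.

### The main result

Set $\varphi(n):=\sqrt n$ if $K=2$, and $\varphi(n):=n^{1-1/K}(\log_2 2n)^{2K}$ if $K\ge3$.

**Theorem 1** *Every Sperner probability machine is everywhere calibrated. Its lists have at most $2K$ elements, and on every data sequence*
$$\mathbb ED_N\le C_K\sum_c\varphi(N_c).\tag{2}$$
*Here $c$ ranges over the categories of the first $N$ steps, $N_c$ is the number of those steps in category $c$, and $C_K$ depends only on $K$.*

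## 4 Discussion of the Sperner probability machine

Consider two labels and one category. The VPM with one group is deterministic and has total diameter about $\ln N$. The SPM is randomized and has expected total diameter $O(\sqrt N)$. Both differences are forced by (1), for any $K\ge2$.

**Proposition 1** *A deterministic everywhere calibrated machine lists every $\delta_y$ at every step.*

**Proposition 2** *For every everywhere calibrated machine and every $N$, some data sequence has $\mathbb ED_N>\sqrt N/50$.*

Proposition 2 adapts Ji and Gu's lower bound for smooth calibration [11], and we claim no novelty for the argument. It shows that the binary rate in Theorem 1 is optimal. We do not claim that the rate for $K\ge3$ is optimal.

Permutation invariance cannot be dropped either. A gambler allowed to bet on $y$ at step $n$ alone can use $M=1+\mathbf 1\{y_n=y\}-p_n(y)$, and then (1) forces $\delta_y\in P_n$ almost surely.

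In Theorem 1, as under the assumption of randomness, the data do not react to the machine's coins. If they do react, we can still come arbitrarily close to (1), using longer lists.

**Proposition 3** *Let $K=2$, with one category, and let $\varepsilon>0$. There is a machine with $D_N\le C_\varepsilon\sqrt N$ such that $\mathbb EM^*\le1+\varepsilon$ for all $N$ and $M$, even if each label is chosen with knowledge of all lists so far, including the current one.*

## 5 Universal Sperner probability machine

The stronger reliability costs no resolution asymptotically. Let $\lambda(p,y):=\|p-\delta_y\|_2^2$ be the Brier loss.

**Theorem 2**

*(a) Let $f_n\in\mathcal P(\mathbf Y)$ be the forecasts of any deterministic strategy, for example the first entries of the lists of a VPM. There is an SPM such that, uniformly over data sequences, $\mathbb ED_N=o(N)$ and*
$$\mathbb E\sum_{n\le N}\max_{p\in P_n}\lambda(p,y_n)\le\sum_{n\le N}\lambda(f_n,y_n)+o(N).$$

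*(b) Let $\mathbf X$ be a Borel space. There is an SPM, with taxonomy drawn at random independently of the data, such that under every $Q^\infty$*
$$\max_{p\in P_n}\rho\bigl(p,Q(\cdot\mid x_n)\bigr)\to0\quad\text{in probability.}$$

The machine in (b) therefore satisfies the conclusion of Theorem 2 of [1] on i.i.d. data, and remains calibrated on all other data.

## 6 Comparisons

The exact guarantees for Venn prediction in [1–4] come from the exchangeability of the data, and those in [5] from a weighted version of it. In Theorem 1 the only source of probability is the machine.

Calibration on arbitrary sequences began with Foster and Vohra [6]. The algorithms closest to ours are those of Gupta and Ramdas [8] and Arunachaleswaran et al. [9], which build on Foster [7]. They also choose two neighboring grid points and let the label select one. They bound particular error measures, such as the distance to calibration studied in [10], and do so against reactive data. Being deterministic, they cannot satisfy (1), by Proposition 1.

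Sandroni [12] and Vovk and Shafer [13] show how to pass any one test, invariant or not, with a forecaster that depends on the test. Countably many tests can be mixed at the price of a constant factor for each, as with Levin's neutral measure [14]. An SPM handles the whole uncountable class of calibration martingales with constant 1.

Several of our tools are familiar. Fixed-point arguments for forecasting appear in [14, 15]. Attaching pre-drawn outcomes to sites and reading them in a convenient order is the stack device used by Wilson [16]. Taking another forecaster's output as the category, as in Theorem 2(a), follows Foster and Hart's calibeating [17].

## Appendix: Proofs

We use two standard facts. A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff). A continuous map $g:[0,1]^d\to\mathbb R^d$ has a zero if, for each $i$, $g_i\le0$ on $\{t_i=0\}$ and $g_i\ge0$ on $\{t_i=1\}$ (Poincaré–Miranda).

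### Proof of Lemma 1

This is a cubical form of Sperner's lemma. Let $g(t)$ be the $i$th unit vector if site $t$ shows $a_i$, $i\le d$, and $(-1,\ldots,-1)$ if it shows $a_{d+1}$. Extend $g$ multilinearly to each cell.

A site with $t_i=0$ cannot show $a_i$, and a site with $t_i=1$ cannot show $a_{d+1}$. Hence $g$ has a zero. A convex combination of our $d+1$ vectors vanishes only when all their coefficients are equal. So all of them occur at the corners of a cell containing the zero. ∎

### Proof of Theorem 1: calibration

Fix $N$ and the data. The machine's random choices in the first $N$ steps form a finite probability space.

A *ledger* discloses these choices one at a time and *counts* some of them as tickets. Whether the next choice is counted must be determined by what has already been disclosed. If it is counted, the same goes for its category $c$ and measure $q$, and its label $\xi$ must have conditional distribution $q$.

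The ledger *balances* if the counted tickets can be given to distinct steps so that:

- a ticket given to step $n$ has $c=c_n$, $q\in P_n$ and $\xi=y_n$;
- a step $n$ without a ticket has $\delta_{y_n}\in P_n$.

**Lemma 2** *For any ledger and any calibration $N$-martingale, there is a random variable $V\ge0$ with $\mathbb EV=1$ such that $M^*\le V$ whenever the ledger balances.*

*Proof.* Feed the counted triples $(c,q,\xi)$ to $M$ in order of disclosure, ignoring any after the $N$th. This gives a martingale in the disclosure filtration. Let $V$ be its final value.

If the ledger balances, append $(c_n,\delta_{y_n},y_n)$ for each step without a ticket. By the martingale identity, this does not change the value of $M$. The resulting sequence is a permutation of $((c_n,p_n,y_n))_{n\le N}$ for some $p_n\in P_n$. Invariance gives $M^*\le V$. ∎

It remains to construct a ledger that always balances. Disclose first which steps are spare. Then disclose all draws on boards, in order of time. Count these draws, except those at sites 0 and 1 when $K=2$. This is legitimate because exits affect only the contents of lists. They do not affect the timing of phases, the readiness of epochs, or the evolution of a board. In particular, the exits are independent of everything disclosed so far.

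Tickets taken during play stay with the steps that took them. Tickets still held, on current or abandoned boards, are distributed as follows.

- For $K=2$, a ticket $(i/m,0)$ goes to the 0 of phase A reserved for $i/m$. A counted ticket $(i/m,1)$ can be held only at a non-host, so $1\le i\le k$. It goes to the $i$th 1 of phase B, whose list contains $i/m$.
- For $K\ge3$, the label of a held ticket has positive weight on its board. The ticket goes to a spare step requested for that board, site, measure and label.

Call a step *waiting* if it is still a guest, or if it is a 1 from a stage $s\ge1$ of phase B and has received no ticket. Each waiting step has its own exit. The waiting steps are determined by what has been disclosed.

Now disclose the draws of all exits in the order in which they were generated. Count those belonging to exits of waiting steps, reading $a_1$ as the waiting step's label. Earlier disclosures determine the exit to which the next draw belongs, so this too is legitimate.

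If such an exit is open, its last ticket goes to the waiting step, whose list contains the required measure. If it is not open, the waiting step has $\delta_{y_n}\in P_n$ by construction. All other tickets of these exits have labels outside $a_1$, and are distributed as follows.

- For $K=2$, the $j$th draw of a stage goes to the $j$th 0 of that stage, whose list contains $r_j$. This step exists because waiting steps use only exits from completed stages.
- For $K\ge3$, each exit has at most $h$ such tickets. Its site has at least $h$ unused spare steps for each relevant measure and label.

Any other step without a counted ticket is one of the following: a step of phase A, a 0 of phase B, a 1 of stage 0, a step served at site 0 or 1, a spare step, or a step of an epoch that is not ready. Each lists $\delta_{y_n}$. The ledger balances, and Lemma 2 gives (1).

### Proof of Theorem 1: diameter

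The bound on list length is immediate. A category with $n$ steps reaches only blocks with $m\le2n^{1/K}$. It therefore suffices to bound the expected total diameter of a full block by $O(m)$ for $K=2$, and by $O(\Lambda W)$ for $K\ge3$. Implied constants depend only on $K$.

**Two labels.** A stage fails to open all its exits only if $n_s$ draws give fewer than $u$ ones. Each draw gives 1 with conditional probability at least $u/(2m)$, and $n_su/(2m)=16(s+1)u$. Moreover, $(s+1)u\ge s+\log_2u=b$. The probability of failure is thus at most
$$e^{-2(s+1)u}\le e^{-2b}\le m^{-2}.\tag{3}$$
There are at most $b$ stages and $m^2$ steps, so failures contribute at most $b$ in expectation.

Suppose all exits are open. Phase A contributes at most $2m$, and the 1s of phase B at most $m$. The lists in stage $s$ lie in $[0,2^{1-s}]$, so the 0s of phase B contribute at most $\sum_sn_s2^{1-s}=256m$. Phase C contributes at most $m^2/m=m$. The expected total is at most $261m$.

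**At least three labels.** We may assume $2\Lambda<m$, since otherwise the block has at most $2\Lambda W$ steps. Spare steps contribute at most $2\Lambda W$ in expectation, and the epoch $w=0$ at most $KW$. There are three other contributions.

*Epochs that are not ready.* Since $(1+1/u_i)^{u_i}\ge2$, we have $|T_i|\le u_ib+2\le3u_ib$. So $B_w$ has at most $(3b)^{K-1}\prod_{i\le d}u_i$ sites. The product omits a largest weight. Hence, for every $y$ with $w_y>0$, the product is at most $w_ym^{K-2}$. If there are hosts, then $u_1=1$ and the product is at most $w_ym^{K-3}$.

In both cases $B_w$ makes at most $2K^2b(3b)^{K-1}w_ym^{K-2}$ requests for label $y$. There are at most $(b+1)^K$ boards. By the ordering of the list, the requests of $B_w$ for $y$ are among the first $\Lambda w_ym^{K-2}$.

Before the epoch, $y$ has occurred at least $w_yW$ times. The number of those occurrences that were spare is binomial with mean at least $2\Lambda w_ym^{K-2}$. Thus an epoch with $w\ne0$ fails to be ready with probability at most $Ke^{-\Lambda/4}\le Km^{-K}$. Such epochs contribute at most $K$ in expectation.

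*Exits that are not open.* A host has $t_1\ge1/m$, so its exit fails with probability at most $(1-1/m)^h\le m^{-K}$. All boards together have at most $\Lambda W$ hosts. Failures therefore contribute at most $\Lambda W$ in expectation.

*The offers at board steps.* Let $t$ be the site served and $t'$ another corner of the cell. Couple $v_t$ and $v_{t'}$ through independent uniform variables $U_i$, selecting the first $i$ with $U_i<t_i$, respectively $U_i<t'_i$, and selecting $d+1$ if there is none. Since $|t_i-t_i'|\le1/m+t_i/u_i$,
$$\rho(v_t,v_{t'})\le\sum_{i\le d}|t_i-t_i'|\prod_{j<i}(1-t_j)\le\frac Km+\sum_{i\le d}\frac{v_t(a_i)}{u_i}.$$
If $a_1$ is not a singleton, changing the label that represents it costs at most a further $v_t(a_1)=v_t(a_1)/u_1$. The offers therefore have diameter at most
$$\frac{2K}m+4\sum_{i\le d}\frac{v_t(a_i)}{u_i}.\tag{4}$$

The first term sums to at most $2KW$ over the block. For the second, each board step ends with a draw whose class has distribution $v_t$. So the expected sum of $v_t(a_i)$ over an epoch equals the expected number of these draws with class $a_i$.

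After such a draw, the site shows $a_i$ until it is served by a label in $a_i$ or the epoch ends. An epoch contains at most $Ku_iW$ labels in $a_i$, and its board has at most $(3b)^{K-1}W$ sites. The number of such draws is at most the sum of these two quantities. Hence the second term of (4) has expected sum $O(b^{K-1}W)$ in each epoch. There are at most $Kb+1$ epochs, giving $O(b^KW)$.

All contributions are $O(\Lambda W)$, which proves (2). ∎

### Proof of Proposition 1

Suppose that $\delta_y\notin P_N$ after some history, and let $y_N=y$. Give a triple $(c,p,y')$ the factor $\mathbf 1\{y'\ne y\}/(1-p(y))$ if $p$ belongs to this particular finite list $P_N$, and the factor 1 otherwise.

The product $B$ of the factors is a bounded calibration $N$-martingale. On our data it vanishes for every choice of $p_n\in P_n$. For small $\varepsilon>0$, the function $M=1+\varepsilon(1-B)$ is a calibration $N$-martingale with $M^*=1+\varepsilon$. ∎

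### Proof of Proposition 2

Let $g$ be bounded and measurable, with $\sum_yp(y)g(c,p,y)=0$. Applying (1) to $M=1+\varepsilon\sum_ng(c_n,p_n,y_n)$ for small $\varepsilon$ gives
$$\mathbb E\sum_{n\le N}\min_{p\in P_n}g(c_n,p,y_n)\le0.\tag{5}$$

Fix the objects, and use only two labels, 0 and 1. Write $p$ for the probability of 1 and $y$ for the indicator of 1. Let $\mu_n$ be the expected value of the first entry of $P_n$; it is determined by the earlier labels. Put $B_n:=\sum_{i\le n}(y_i-\mu_i)$, and define the labels recursively by
$$y_n=1\iff\mu_n<\tfrac12+B_{n-1}/\sqrt N.$$

Suppose $D:=\mathbb ED_N\le\sqrt N/50$. By (5) with $g=\pm(y-p)$, we have $|B_n|\le D$ for all $n\le N$. It follows that $|y_n-\mu_n|\ge1/4$.

The function $g=(y-p)(\frac12-p)$ is convex and $\frac32$-Lipschitz in $p$. Using (5), Jensen's inequality, and then the definition of $y_n$,
$$\frac{3D}2\ge\sum_n(y_n-\mu_n)(\tfrac12-\mu_n)\ge-\frac1{\sqrt N}\sum_nB_{n-1}(y_n-\mu_n)=\frac{\sum_n(y_n-\mu_n)^2-B_N^2}{2\sqrt N}.$$
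Thus $3D\sqrt N+D^2\ge N/16$, contradicting $D\le\sqrt N/50$. ∎

### Proof of Proposition 3

Modify the binary machine as follows. Begin with block $b_0$, generate no exits, and never add $\delta_1$ to an offer. In phase B, list all multiples of $1/m$ in $[0,\min(1,2u/m)]$. The bound $260m$ for a block now holds surely.

Condition on any private randomness used to choose the labels. Each label is then a function of earlier board draws, so these draws can still be disclosed and counted in order of time. Generate the exits after step $N$, for the ledger only.

The ledger balances if all exits are open. By (3), given the whole play this has probability at least $1-\eta$, where $\eta:=\sum_{b\ge b_0}b4^{-b}$. Since $M^*$ is determined by the play, the argument of Lemma 2 gives $(1-\eta)\mathbb EM^*\le1$. Take $b_0$ large. ∎

### Proof of Theorem 2

Let $r$ map categories to $\mathcal P(\mathbf Y)$. The function $g=2\langle\delta_y-p,\,r(c)-p\rangle$ is admissible in (5), and it dominates $\lambda(p,y)-\lambda(r(c),y)$. Also, $p\mapsto\|p-q\|_2^2$ is 4-Lipschitz with respect to $\rho$ for every $q\in\mathcal P(\mathbf Y)$. Hence
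$$\mathbb E\sum_{n\le N}\max_{p\in P_n}\lambda(p,y_n)\le\sum_{n\le N}\lambda(r(c_n),y_n)+4\,\mathbb ED_N.\tag{6}$$

(a) Let $c_n$ be a nearest point to $f_n$ among the measures whose probabilities are multiples of $1/\lceil\log_22n\rceil$. The first $N$ steps use $O((\log 2N)^K)$ categories, so (2) gives $\mathbb ED_N=o(N)$. Rounding changes the total loss by $o(N)$. Apply (6) with $r(c)=c$.

(b) Choose successively finer partitions $\mathcal A_l$, $l\ge0$, that generate the $\sigma$-algebra of $\mathbf X$, with $|\mathcal A_l|\le l+1$. Let $r_l(x)$ be the conditional distribution of the label given the element of $\mathcal A_l$ containing $x$. By martingale convergence,
$$\varepsilon_l:=\mathbb E\|r_l(x)-Q(\cdot\mid x)\|_2^2\to0.$$

For the SPM whose categories are the elements of $\mathcal A_l$, put
$$e_l(i):=\mathbb E\max_{p\in P_i}\|p-Q(\cdot\mid x_i)\|_2^2.$$
The first entry of $P_i$ is conditionally independent of $y_i$ given $x_i$. So its expected loss exceeds that of $Q(\cdot\mid x_i)$ by their expected squared distance, and the same holds for $r_l(x_i)$. Integrating (6), and using the Lipschitz bound to pass to the other entries, we obtain
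$$\sum_{i\le n}e_l(i)\le n\varepsilon_l+8C_K(l+1)\varphi(n).\tag{7}$$

Now draw $s_l$ uniformly from $\{2^l,\ldots,2^{l+1}-1\}$, independently for each $l$. For $s_l\le n<s_{l+1}$, let $c_n$ consist of $l$ and the element of $\mathcal A_l$ containing $x_n$. During this period the machine acts as the SPM for $\mathcal A_l$ started at $s_l$.

If $2^j\le n<2^{j+1}$, $j\ge1$, then step $n$ lies in period $j-1$ or $j$. Averaging over the starting times,
$$\mathbb E\max_{p\in P_n}\|p-Q(\cdot\mid x_n)\|_2^2\le\sum_{l=j-1}^{j}2^{-l}\sum_{i\le n}e_l(i).$$
Here $2^{-l}\le4/n$, so the right-hand side tends to 0 by (7). ∎
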